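\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\bm}{\mathbf{m}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\numberwithin{equation}{section}

\begin{document}

\title{On the mixed $p$-spin model with ferromagnetic interaction beyond the complete graph}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the mixed $p$-spin Sherrington-Kirkpatrick (SK) model with Gaussian external fields, a Curie-Weiss (CW) term, and a further ferromagnetic interaction with matrix $J$. The following results hold at all SK and CW temperatures. (i) If the matrix $(\tanh J_{ij})$ has norm less than one, then, up to an explicit error, the free energy is the maximum over the magnetization of the infimum of an $N$-dimensional Parisi functional. The constant one cannot be increased. (ii) For a coupling $\gamma$ on locally convergent graphs of degree at most $D$, with $D\tanh\gamma<1$ and i.i.d.\ fields, the thermodynamic limit exists and is given by a formula on the limiting graph. (iii) Under the condition in (i), the CW term can be replaced by any quadratic interaction whose matrix has bounded norm and Hilbert-Schmidt norm $o(\sqrt N)$. (iv) For $J=0$ and i.i.d.\ fields, the optimal magnetization is always unique up to sign. The main tool is a correlation inequality for ferromagnets that is preserved by the Parisi recursion.
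\end{abstract}

\section{Introduction}

The free energy of the mixed $p$-spin Sherrington-Kirkpatrick (SK) model is given by the Parisi formula \cite{Gu,Tal,Pan}. W.-K.~Chen \cite{Chen} added a Curie-Weiss (CW) interaction of strength $\beta\ge0$. For even mixtures and i.i.d.\ Gaussian fields $h$, he proved that the free energy converges to
\begin{equation}\label{chen}
\max_{\mu\in[-1,1]}\Big\{F^{SK}(\beta\mu+h)-\frac{\beta\mu^2}{2}\Big\},
\end{equation}
where $F^{SK}$ is the limiting SK free energy in the indicated field. He also showed that the maximizer is unique up to sign on a dense $G_\delta$ set of temperatures. His results on the overlap are restricted to that set.

Formula \eqref{chen} has since been extended to vector spins and to general functions of finitely many empirical averages, by H.-B.~Chen \cite{HBC} and by H.-B.~Chen and Issa \cite{CI}. In these models the additional interaction is constant once a few averages are fixed. This is not the case for a ferromagnet on a sparse graph. Comets, Guerra and Toninelli \cite{CGT} treated the SK model coupled to a lattice Ising model at high temperature. For sparse random graphs, the model has been studied in the physics literature \cite{RS}. The maximizers in \eqref{chen} were examined by Dey and Kang \cite{DK} and by Pei \cite{Pei} for the pure $2$-spin model without field. Pei located the ferromagnetic boundary of that model and proved that the magnetization vanishes continuously there.

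This paper is devoted to three questions. (i) What replaces \eqref{chen}, at low SK temperature, when the ferromagnetic couplings live on an arbitrary graph? (ii) Does the free energy converge on graphs such as random regular graphs, which cannot be cut into small pieces by deleting few edges? (iii) Do the exceptional temperatures left open in \cite{Chen} exist? We answer the first two under a spectral condition on the couplings which does not involve the SK or CW temperatures. The answer to the third is no.

We now define the model. Let $\Sigma_N=\{-1,1\}^N$, and let $\xi(x)=\sum_{p\ge2}\beta_p^2x^p$ with $0<\sum_p2^p\beta_p^2<\infty$. Odd $p$ are allowed. Let $H_N^{SK}$ be the centered Gaussian process on $\Sigma_N$ with covariance $N\xi(\sigma\cdot\sigma'/N)$. The fields $h=(h_i)_{i\le N}$ are Gaussian, independent of each other and of $H_N^{SK}$. They have arbitrary means $b_i$ and a common variance $v\ge0$, so every deterministic field is allowed. For $\beta\ge0$ and a symmetric matrix $J$, set
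\begin{equation}\label{ham}
H_N(\sigma)=H_N^{SK}(\sigma)+\frac{\beta N}{2}m(\sigma)^2+\frac12\,\sigma\cdot J\sigma+h\cdot\sigma,
\qquad m(\sigma)=\frac1N\sum_{i\le N}\sigma_i .
\end{equation}
The free energy is $F_N(\beta,J,h)=N^{-1}\E\ln\sum_\sigma\exp H_N(\sigma)$, and $\langle\cdot\rangle$ is the Gibbs average. We call $J$ \emph{ferromagnetic} if $J_{ij}\ge0$ and $J_{ii}=0$, and we then write
\[
\Gamma=(\tanh J_{ij})_{i,j\le N}.
\]
For matrices, $\|\cdot\|$ is the operator norm. The letter $K$ denotes constants that depend only on $\xi$ and $v$.

\section{Main results}\label{MR}

This section contains the statements. All proofs are in Section \ref{proofs}.

\subsection{A variational formula for the free energy}

Let $\MM_0$ be the set of finitely supported probability measures on $[0,1]$. For $\nu\in\MM_0$, let $\Phi^J_\nu$ be the solution on $\R^N\times[0,1]$, given by the Cole-Hopf transformation, of
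\begin{equation}\label{pde}
\partial_q\Phi=-\frac{\xi''(q)}2\big(\Delta\Phi+\nu([0,q])|\nabla\Phi|^2\big),\qquad
\Phi(x,1)=\ln\sum_{\sigma}\exp\Big(\frac12\sigma\cdot J\sigma+x\cdot\sigma\Big).
\end{equation}
With $\theta(q)=q\xi'(q)-\xi(q)$, define
\[
\PP_N(\nu,J,h)=\frac1N\E\Phi_\nu^J(h,0)-c(\nu),\qquad c(\nu)=\frac12\Big(\theta(1)-\int\theta\,d\nu\Big).
\]
This functional involves only the Ising model with couplings $J$ in external fields. For $N=1$, $J=0$ and a field of mean $x$ and variance $v$, it is the classical Parisi functional, which we denote by $\varphi_\nu(x)$. In particular $\PP_N(\nu,0,h)=N^{-1}\sum_i\varphi_\nu(b_i)$. A scalar added to $h$ is added to each coordinate.

\begin{theorem}\label{thm1}
Let $J$ be ferromagnetic with $\|\Gamma\|\le\kappa<1$. For every $N$, every $\beta\ge0$ and all means $(b_i)$,
\begin{equation}\label{main}
\Big|F_N(\beta,J,h)-\max_{\mu\in[-1,1]}\Big\{\inf_{\nu\in\MM_0}\PP_N(\nu,J,\beta\mu+h)-\frac{\beta\mu^2}2\Big\}\Big|\le\frac{K}{((1-\kappa)N)^{1/10}} .
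\end{equation}
If $J$ is ferromagnetic with $\|J\|\le1$, the left side is at most $KN^{-1/11}$.
\end{theorem}

The case $J=0$ with i.i.d.\ fields is \eqref{chen}. No symmetry, sparsity or amenability of the couplings is assumed. The next result shows that the bound $1$ on the norm is optimal.

\begin{proposition}\label{sharp}
Let $\lambda>1$ and $J_{ij}=\lambda/N$ for $i\ne j$, $J_{ii}=0$, so that $\|\Gamma\|\le\|J\|\le\lambda$. There are $\varepsilon>0$ and deterministic fields taking finitely many values such that, for $\xi(x)=\varepsilon x^2$,
\[
\liminf_{N\to\infty}\Big(\inf_{\nu\in\MM_0}\PP_N(\nu,J,h)-F_N(0,J,h)\Big)>0 .
\]
\end{proposition}

\subsection{The thermodynamic limit on sparse graphs}

Let $G_N$ be graphs on $N$ vertices with degrees at most $D$. Suppose that they converge locally to a random rooted graph $(G,o)$. This means that, for each $r$, the ball of radius $r$ about a uniform vertex of $G_N$ converges in law to the ball $B_r$ about $o$ in $G$. Let the fields be i.i.d. Solve \eqref{pde} for spins indexed by the vertices of $B_r$, regard the coupling $J_e$ of each edge as a variable, and put
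\[
\mathcal E_r(\nu,x,s)=\E\sum_{e\ni o}\frac{\partial}{\partial J_e}\Phi^J_\nu(x+h,0)\Big|_{J_f=s\text{ for all edges $f$ of }B_r},\qquad x\in\R .
\]
The expectation is over $B_r$ and $h$.

\begin{theorem}\label{thm2}
Let $J_N$ be $\gamma\ge0$ times the adjacency matrix of $G_N$, where $D\tanh\gamma<1$, and let the fields be i.i.d.\ with mean $b$. Then $\mathcal E_r$ converges to a limit $\mathcal E$, uniformly over $\nu\in\MM_0$, $x\in\R$ and $s\in[0,\gamma]$. For every $\beta\ge0$,
\[
\lim_{N\to\infty}F_N(\beta,J_N,h)=\max_{\mu\in[-1,1]}\inf_{\nu\in\MM_0}\Big\{\varphi_\nu(\beta\mu+b)+\frac12\int_0^\gamma\mathcal E(\nu,\beta\mu,s)\,ds-\frac{\beta\mu^2}2\Big\}.
\]
\end{theorem}

Thus the limit depends on the graphs only through their local limit. For example, random $D$-regular graphs and $D$-regular graphs of diverging girth give the same value. On these graphs our condition is stronger than the uniqueness condition $(D-1)\tanh\gamma<1$ of the Ising model. We make no claim when $D\tanh\gamma\ge1$.

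\subsection{General mean field interactions}

The CW term can be replaced by an inhomogeneous mean field interaction of any strength and sign. For $\mu\in[-1,1]^N$, set
\[
S_N(\nu,\mu)=\inf_{x\in\R^N}\Big\{\PP_N(\nu,J,x+h)-\frac{x\cdot\mu}N\Big\}.
\]

\begin{theorem}\label{thm3}
Let $J=J_N$ be ferromagnetic with $\sup_N\|\Gamma\|<1$. Let $M=M_N$ be symmetric, with $\sup_N\|M\|<\infty$ and $\tr M^2=o(N)$. Then
\begin{equation}\label{mf}
F_N(0,J+M,h)=\max_{\mu\in[-1,1]^N}\inf_{\nu\in\MM_0}\Big\{S_N(\nu,\mu)+\frac{\mu\cdot M\mu}{2N}\Big\}+o(1).
\end{equation}
If $J=0$ and all $M_{ij}$ and $b_i$ are nonnegative, the maximum and the infimum can be interchanged. If in addition the fields are i.i.d.\ with a fixed law and every row of $M$ sums to $\beta$, then $F_N(0,M,h)$ converges to \eqref{chen}.
\end{theorem}

\subsection{Uniqueness of the magnetization}

We return to the model of \cite{Chen}, in which $J=0$ and the fields are i.i.d.\ with mean $b$. Put $g(x)=\inf_\nu\varphi_\nu(x)$, so that \eqref{chen} reads
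\[
F(\beta)=\max_{\mu\in[-1,1]}\Big\{g(\beta\mu+b)-\frac{\beta\mu^2}2\Big\}.
\]
Let $\Omega$ be the set of maximizers. We use two results of Auffinger and Chen for $N=1$. The solution of \eqref{pde} and its $x$-derivatives extend to all probability measures $\nu$ on $[0,1]$, continuously for weak convergence and uniformly in $x$ \cite{AC1}. Its value at any point $(x,0)$ is strictly convex in $\nu$ \cite{AC2}. Hence $\nu\mapsto\varphi_\nu(x)$ has a unique minimizer $\nu_x$, the Parisi measure.

\begin{theorem}\label{thm4}
The function $t\mapsto g(\sqrt t)$ is strictly concave on $[0,\infty)$. For every $\beta>0$ the following hold.
\begin{enumerate}
\item If $b\ne0$, then $\Omega$ is a single point.
\item If $b=0$, let $\beta_c=1/\varphi_{\nu_0}''(0)\in[1,\infty)$. Then $\Omega=\{0\}$ for $\beta\le\beta_c$, and $\Omega=\{\pm\mu(\beta)\}$ with $0<\mu(\beta)<1$ for $\beta>\beta_c$. The function $\mu(\beta)$ is continuous and nondecreasing, and it tends to $0$ as $\beta\downarrow\beta_c$.
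\item For $\mu\in\Omega$ we have $F'(\beta)=\mu^2/2$, and $\E\langle|m^2-\mu^2|\rangle\to0$.
\end{enumerate}
\end{theorem}

Theorems 2--4 and Proposition 3 of \cite{Chen} concern the law of the overlap, its positivity, its relation to the magnetization, and the Ghirlanda-Guerra identities. Among their hypotheses is that $\Omega$ is a point or a symmetric pair. By Theorem \ref{thm4}, this hypothesis can be dropped. For the pure $2$-spin model without field, the value of $\beta_c$ and the continuity at $\beta_c$ are due to Pei \cite{Pei}.

\section{Proofs}\label{proofs}

Section \ref{s:rec} collects properties of the Parisi recursion. Section \ref{s:cor} proves the correlation inequality, and Section \ref{s:int} proves upper and lower bounds for the free energy. Theorems \ref{thm1} and \ref{thm2} follow in Section \ref{s:main}, Theorems \ref{thm4} and \ref{thm3} in Section \ref{s:ghs}, and Proposition \ref{sharp} in Section \ref{s:sharp}.

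From now on we include the centered part of the field in $H_N^{SK}$. This replaces $\xi(x)$ by $\xi(x)+vx$ and changes neither $\xi''$ nor $\theta$. For $U:\Sigma_N\to\R$, we write
\[
F_N(U)=\frac1N\E\ln\sum_\sigma\exp\big(H_N^{SK}(\sigma)+U(\sigma)\big).
\]
We write $\rho(U)$ for the mean of $U$ under a probability measure $\rho$.

\subsection{The Parisi recursion}\label{s:rec}

Let $\omega=(\omega_0,\dots,\omega_k)$ be independent standard Gaussian vectors, and let
\[
H(\sigma,\omega)=U(\sigma)+\sum_{l=0}^k\omega_l\cdot u_l(\sigma)
\]
for some deterministic vectors $u_l(\sigma)$. Given $0=\zeta_{-1}\le\zeta_0\le\dots\le\zeta_k\le\zeta_{k+1}=1$, define
\[
X_k=\ln\sum_\sigma e^{H},\qquad X_{l-1}=\frac1{\zeta_l}\ln\E_{\omega_l}e^{\zeta_lX_l}\quad(0\le l\le k),
\]
where $X_{l-1}=\E_{\omega_l}X_l$ if $\zeta_l=0$. Put $w_l=\zeta_{l+1}-\zeta_l$. Let $Q$ be the law of $(\omega,\sigma)$ whose density with respect to Gaussian measure times counting measure is
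\begin{equation}\label{dens}
e^{H-X_k}\prod_{l=0}^ke^{\zeta_l(X_l-X_{l-1})}=\exp\Big(H-\sum_{l=-1}^kw_lX_l\Big).
\end{equation}
We also use $Q$ for the expectation. The symbols $Q_l$ and $\Cov_l$ denote expectation and covariance given $\omega_0,\dots,\omega_l$.

Replace $H$ by $H+sf+s'f'$, where $f$ and $f'$ are functions of $(\sigma,\omega)$ that are affine in $\omega$. Then, at $s=s'=0$,
\begin{equation}\label{der}
\partial_sX_l=Q_lf,\qquad
\partial_s\partial_{s'}X_l=\zeta_{l+1}\Cov_l(f,f')+\sum_{j=l+1}^kw_j\,Q_l\Cov_j(f,f').
\end{equation}
This follows by backward induction, because
\[
\partial_s\partial_{s'}X_{l-1}=Q_{l-1}\partial_s\partial_{s'}X_l+\zeta_l\Cov_{l-1}(Q_lf,Q_lf').
\]
The coefficients in \eqref{der} are nonnegative and sum to one. In particular, $X_l$ is jointly convex in $U$ and $\omega_0,\dots,\omega_l$.

Let $T=\xi'(1)$ and $L_U(x)=\ln\sum_\sigma e^{U(\sigma)+x\cdot\sigma}$. For a nondecreasing step function $\zeta:[0,T)\to[0,1]$, let $X(\zeta,U)=\Phi(0,0)$, where
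\begin{equation}\label{pde2}
\partial_t\Phi=-\tfrac12\big(\Delta\Phi+\zeta(t)|\nabla\Phi|^2\big),\qquad\Phi(\cdot,T)=L_U .
\end{equation}
By the Cole-Hopf transformation, $X(\zeta,U)=X_{-1}$ for $u_l(\sigma)=a_l\sigma$, where $\zeta$ takes the successive values $\zeta_l$ on intervals of lengths $a_l^2$. Define
\[
\PP(\nu,U)=\frac1NX(\zeta_\nu,U)-c(\nu),\qquad\zeta_\nu(t)=\nu(\{q:\xi'(q)\le t\}).
\]
Note that $\zeta_\nu=0$ on $[0,v)$. The change of time $t=\xi'(q)$ therefore gives $\PP_N(\nu,J,h)=\PP(\nu,V)$ for
\begin{equation}\label{V}
V(\sigma)=\tfrac12\sigma\cdot J\sigma+\sum_ib_i\sigma_i .
\end{equation}
Let $\rho_{\nu,U}$ be the law of $\sigma$ under the measure $Q$ attached to $(\zeta_\nu,U)$. It has full support, and by \eqref{der} it is the gradient of $N\PP(\nu,\cdot)$ at $U$.

The next lemma is the control representation of Auffinger and Chen \cite{AC2}, written in $N$ dimensions.

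\begin{lemma}\label{conv}
The function $X(\zeta,U)$ is jointly convex, and
\[
|X(\zeta,U)-X(\zeta',U)|\le\tfrac32N\|\zeta-\zeta'\|_{L^1}.
\]
Hence $\PP$ is jointly convex, and $|\PP(\nu,U)-\PP(\nu',U)|\le K\int_0^1|\nu([0,q])-\nu'([0,q])|\,dq$.
\end{lemma}

\begin{proof}
Let $B$ be a Brownian motion in $\R^N$, let $\alpha$ be progressively measurable with $|\alpha|\le\sqrt N$, and put $Y_t=B_t+\int_0^t\zeta\alpha$. It\^o's formula gives
\[
\E\Big[L_U(Y_T)-\frac12\int_0^T\zeta|\alpha|^2dt\Big]=X(\zeta,U)-\frac12\E\int_0^T\zeta\,|\alpha-\nabla\Phi(Y_t,t)|^2dt .
\]
The gradient $\nabla\Phi$ is Lipschitz and bounded by $\sqrt N$. So the choice $\alpha_t=\nabla\Phi(Y_t,t)$ is allowed, and $X(\zeta,U)$ is the maximum of the left side over $\alpha$. For each $\alpha$, the left side has both asserted properties. Finally, $c(\nu)=\frac12\int_0^1q\xi''(q)\nu([0,q])\,dq$ is affine and Lipschitz.
\end{proof}

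For a probability measure $\rho$ on $\Sigma_N$, define
\[
\mathcal S(\rho)=\inf_{\nu\in\MM_0}\inf_U\Big\{\PP(\nu,U)-\frac{\rho(U)}N\Big\}.
\]
Let $\MM^{(j)}$ be the simplex of probability measures on $\{0,1/j,\dots,1\}$.

\begin{lemma}\label{saddle}
Suppose that $\nu^*$ minimizes $\PP(\cdot,U^*)$ on $\MM^{(j)}$, and let $\rho=\rho_{\nu^*,U^*}$. Then
\[
\mathcal S(\rho)+\frac{\rho(U^*)}N\ge\PP(\nu^*,U^*)-\frac Kj .
\]
\end{lemma}

\begin{proof}
On $\MM^{(j)}\times\R^{\Sigma_N}$ the function $\PP$ is convex. It is also continuously differentiable, since each step of the recursion is smooth in $\zeta_l$, including at $\zeta_l=0$. Its derivative at $(\nu^*,U^*)$ in the direction $(\nu-\nu^*,0)$ is nonnegative. Hence
\[
\PP(\nu,U)\ge\PP(\nu^*,U^*)+\rho(U-U^*)/N
\]
for all $\nu\in\MM^{(j)}$ and all $U$. By Lemma \ref{conv}, moving the atoms of a general $\nu$ to the grid changes $\PP$ by at most $K/j$.
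\end{proof}

\subsection{A correlation inequality}\label{s:cor}

A random vector is \emph{associated} if any two square integrable, coordinatewise nondecreasing functions of it have nonnegative covariance. We use the FKG inequality in the following form \cite{KR}: a positive density with supermodular logarithm, on a product of copies of $\R$ and $\{-1,1\}$, defines an associated vector.

Suppose that $\sigma$ is associated, and that flipping $\sigma_i$ changes $f$ by at most $2\lambda_i$ and $f'$ by at most $2\lambda_i'$. Then $\lambda\cdot\sigma\pm f$ and $\lambda'\cdot\sigma\pm f'$ are nondecreasing. This gives Newman's inequality \cite{New},
\begin{equation}\label{newman}
|\Cov(f,f')|\le\sum_{i,j}\lambda_i\lambda'_j\Cov(\sigma_i,\sigma_j).
\end{equation}

For an ordinary Ising model, the bound in the next proposition is classical; compare \cite{Sim}. The point is that the recursion does not weaken it. The reason is that the terms $-w_lX_l$ in \eqref{dens} couple different sites antiferromagnetically, while the whole system remains associated.

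\begin{proposition}\label{corr}
Let $J$ be ferromagnetic with $\|\Gamma\|<1$. In the recursion, take $U=V$ as in \eqref{V} and $u_l(\sigma)=a_l\sigma$ with $a_l>0$. Then, for each $-1\le l\le k$, the vector $\sigma$ is associated under $Q_l$, and
\[
0\le\Cov_l(\sigma_i,\sigma_j)\le\big((I-\Gamma)^{-1}\big)_{ij}.
\]
\end{proposition}

\begin{proof}
Conditioning on $\omega_0,\dots,\omega_l$ only shifts $(b_i)$ and shortens the recursion. So we may take $l=-1$. Put $x_l=\sum_{j\le l}a_j\omega_j$ and $x_{-1}=0$. Then $X_l$ is a function of $x_l$, and $(x_0,\dots,x_k,\sigma)$ is a Markov chain under $Q$.

\emph{Step 1: the chain is associated.} Given $x_k$, the spins form a ferromagnetic Ising model. Their law is associated and stochastically increasing in $x_k$. Hence each $\partial_iX_k$ is coordinatewise nondecreasing.

Suppose that each $\partial_iX_l$ is coordinatewise nondecreasing. Given $x_{l-1}$, the density of $x_l$ is proportional to
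\[
\exp\Big(\zeta_lX_l(x_l)-\frac{|x_l-x_{l-1}|^2}{2a_l^2}\Big),
\]
so it is associated by FKG. The derivative of $Q(f(x_l)\mid x_{l-1})$ in $x_{l-1,i}$ is $a_l^{-2}\Cov(f,x_{l,i}\mid x_{l-1})$. Thus this law is stochastically increasing in $x_{l-1}$. It follows that $\partial_iX_{l-1}=Q(\partial_iX_l\mid x_{l-1})$ is nondecreasing, which completes the induction.

All transitions of the chain are therefore associated and stochastically increasing. If $f$ is a nondecreasing function of the whole chain, its conditional expectation given an initial segment is a nondecreasing function of that segment. The covariance of two such functions is the sum of the expected conditional covariances of their martingale increments. Each term is nonnegative.

\emph{Step 2: one site given the others.} Fix $j$, and let $\mathcal G$ be the collection of all $\sigma_i$ and $x_{l,i}$ with $i\ne j$. By \eqref{dens}, the conditional density of $(x_{0,j},\dots,x_{k,j},\sigma_j)$ given $\mathcal G$ is proportional to
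\[
\exp\Big(\sigma_j\big(b_j+(J\sigma)_j+x_{k,j}\big)-\sum_{l=0}^k\frac{(x_{l,j}-x_{l-1,j})^2}{2a_l^2}-\sum_{l=0}^kw_lX_l(x_l)\Big).
\]
Each $X_l(x_l)$ involves only one of the free variables. So the exponent is supermodular in them, and the conditional law is associated. By Step 1, $\partial_iX_l$ is nondecreasing in $x_{l,j}$. Hence, for $i\ne j$,
\[
\frac{\partial}{\partial x_{l,i}}Q(\sigma_j\mid\mathcal G)=-w_l\Cov\big(\sigma_j,\partial_iX_l(x_l)\mid\mathcal G\big)\le0 .
\]
Moreover $Q(\sigma_j\mid\mathcal G)=\tanh((J\sigma)_j+y)$, where $y$ does not depend on the spins. Changing $\sigma_i$ from $-1$ to $1$ increases this by at most $2\tanh J_{ji}$. Consequently
\[
\sum_i\Gamma_{ji}\sigma_i-Q(\sigma_j\mid\mathcal G)
\]
is a nondecreasing function of $\mathcal G$.

\emph{Step 3: conclusion.} Let $C$ be the covariance matrix of $\sigma$. Its entries are nonnegative. For $j'\ne j$, Steps 1 and 2 give
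\[
C_{jj'}=\Cov\big(Q(\sigma_j\mid\mathcal G),\sigma_{j'}\big)\le\sum_i\Gamma_{ji}C_{ij'} .
\]
Since $C_{jj}\le1$, we have $C\le I+\Gamma C$ entrywise. Iterating and using $\Gamma^n\to0$ gives $C\le\sum_{n\ge0}\Gamma^n$.
\end{proof}

\subsection{Interpolation with a prescribed spin marginal}\label{s:int}

\begin{proposition}\label{bounds}
Let $U:\Sigma_N\to\R$ be arbitrary. Then
\begin{equation}\label{upper}
F_N(U)\le\inf_{\nu\in\MM_0}\PP(\nu,U)+KN^{-1/5}.
\end{equation}
If $\rho$ is an associated probability measure on $\Sigma_N$ with full support, then
\begin{equation}\label{lower}
F_N(U)\ge\frac{\rho(U)}N+\mathcal S(\rho)-K\Big(\Var_\rho(m)+\frac1N\Big)^{1/10}.
\end{equation}
\end{proposition}

The upper bound is Guerra's \cite{Gu}, with an error term that accommodates odd $p$. For the lower bound we choose the interpolation path adaptively, as Barbier and Macris \cite{BM} do in inference problems. To control the overlap, we condition on the sampled configuration and apply the Brascamp-Lieb inequality to averages over levels. This device is not new. Boursier and Mourrat \cite[Section 5]{BoM} use it, adapting a recent proof of the Parisi formula for the SK model; see also Aronow and Lopatto \cite{AL}. In \cite{BoM} the conditioning is removed by permutation symmetry. Our model has no such symmetry. Instead we keep the law of $\sigma$ equal to $\rho$ along the path, by a Legendre transform as in entropic optimal transport, and we use concentration under $\rho$.

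The Brascamp-Lieb inequality \cite{BL} states that, under a density proportional to $e^{-G}$ with $\nabla^2G$ positive definite,
\[
\Var f\le\E\,\nabla f\cdot(\nabla^2G)^{-1}\nabla f .
\]

Fix an integer $n\ge2$ with $n^5\le N$. Set
\[
k=(n-1)N,\qquad w=\frac1{nN},\qquad\zeta_l=\frac1n+lw\quad(0\le l\le k).
\]
Then $w_l=w$ for $0\le l<k$, and $w_k=0$. Let $\eta_l=w/n+1/n^2$ if $N$ divides $l$, and $\eta_l=w/n$ otherwise. Then $\sum_{l=0}^k\eta_l\le2/n$.

Write $H_N^{SK}(\sigma)=z_*\cdot u(\sigma)$, where $z_*$ is a finite-dimensional standard Gaussian vector and $u(\sigma)\cdot u(\sigma')=N\xi(\sigma\cdot\sigma'/N)$. Apply the recursion to
\[
H=U(\sigma)+\sqrt s\,z_*\cdot u(\sigma)+\sum_{l=0}^ka_lz_l\cdot\sigma,\qquad 0\le s\le1,
\]
with $\omega_0=(z_*,z_0)$ and $\omega_l=z_l$ for $l\ge1$. Put $\tau_l=a_l^2$ and $\Psi(s,\tau,U)=X_{-1}/N$. Define
\[
\bm_l=Q_l\sigma,\qquad r_l=\frac{|\bm_l|^2}N,\qquad R_l=\frac{\sigma\cdot\sigma'}N,
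\]
where, in $R_l$, the configurations $\sigma$ and $\sigma'$ are independent samples from $Q_l$. Thus $Q_lR_l=r_l$. In the rest of this subsection, $\sum_l$ means the sum over $0\le l<k$.

Integration by parts in \eqref{dens}, at fixed $\sigma$, gives
\begin{equation}\label{ibp}
Q(z_l\mid\sigma)=a_l\Big(\sigma-w\sum_{j=l}^{k-1}Q(\bm_j\mid\sigma)\Big).
\end{equation}
The same computation applies to $z_*$. Together with \eqref{der}, this yields
\begin{equation}\label{dpsi}
\partial_{\tau_l}\Psi=\frac12\Big(1-w\sum_{j=l}^{k-1}Qr_j\Big)\in\Big[0,\frac12\Big],\qquad
\partial_s\Psi=\frac12\Big(\xi(1)-w\sum_lQ\xi(R_l)\Big).
\end{equation}

\begin{lemma}\label{conc}
Suppose that $\tau_l\ge\eta_l$ for $0\le l\le k$ and that $\sum_{l=0}^k\tau_l\le1+\xi'(1)$. Then
\begin{equation}\label{conc1}
w\sum_lQ(R_l-r_l)^2\le\frac Kn .
\end{equation}
If moreover the law $\rho$ of $\sigma$ under $Q$ is associated and $\Var_\rho(m)\le n^{-10}$, then
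\begin{equation}\label{conc2}
w\sum_lQ(r_l-Qr_l)^2\le\frac Kn .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: conditional covariances.} Let $X_l(x)$ be the value of $X_l$ after $x\cdot\sigma$ is added to $H$. Let $A_l=\nabla^2X_l(0)$, and let $C_l$ be the covariance matrix of $\sigma$ under $Q_l$. By \eqref{der}, $A_l\succeq C_l/n$ and $\|A_l\|\le N$.

Write $a=a_{l+1}$ and $z=z_{l+1}$. Shifting the Gaussian variable shows that, for $y\in\R^N$,
\[
Q_le^{y\cdot z}=\exp\Big(\frac{|y|^2}2+\zeta_{l+1}\big(X_l(ay)-X_l(0)\big)\Big),\qquad
\frac{Q_l(\bm_{l+1}e^{y\cdot z})}{Q_le^{y\cdot z}}=(\nabla X_l)(ay).
\]
Differentiating at $y=0$, we get
\[
\Cov_l(z,z)=I+\zeta_{l+1}a^2A_l\preceq(1+a^2N)I,\qquad\Cov_l(\bm_{l+1},z)=aA_l .
\]
Apply the Cauchy-Schwarz inequality to each coordinate of $\bm_{l+1}$. Since $a^2\ge w/n$ and $Nw/n\le1$,
\[
Q_l|\bm_{l+1}-\bm_l|^2\ge\frac{a^2}{1+a^2N}\tr A_l^2\ge\frac w{2n}\|A_l\|^2 .
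\]
The sequence $(\bm_l)$ is a martingale bounded by $\sqrt N$. Hence $w\sum_lQ\|A_l\|^2\le2nN$. As $N\ge n^5$,
\begin{equation}\label{AC}
\frac wN\sum_lQ\|A_l\|\le\frac{\sqrt2}{n^2},\qquad\frac wN\sum_lQ\|C_l\|\le\frac{\sqrt2}n .
\end{equation}
Now \eqref{conc1} follows from
\[
N^2Q_l(R_l-r_l)^2=\tr C_l^2+2\bm_l\cdot C_l\bm_l\le2N\|C_l\| .
\]

\emph{Step 2: block averages.} For $f=(f_l)_{0\le l<k}$, put $|f|_w^2=w\sum_lf_l^2$. Divide the indices into $n-1$ consecutive blocks of length $N$. Let $\Pi$ be the orthogonal projection that averages over each block.

For $j\ge l$ we have $r_l-r_j\le-2\bm_l\cdot(\bm_j-\bm_l)/N$, and the right side is a martingale in $j$. Put $\underline r_l=\min_{l\le j<k}r_j$. Doob's inequality gives $Q(r_l-\underline r_l)^2\le16\,Q\|C_l\|/N$. The sequence $\underline r$ is nondecreasing with values in $[0,1]$, so $|\underline r-\Pi\underline r|_w^2\le1/n$. By \eqref{AC},
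\begin{equation}\label{st2}
Q|r-\Pi r|_w^2\le K/n .
\end{equation}

\emph{Step 3: fluctuations given $\sigma$.} Write $H=U(\sigma)+\omega\cdot\bar u(\sigma)$. Given $\sigma$, the density of $\omega$ is proportional to $\exp(\omega\cdot\bar u(\sigma)-G(\omega))$, where
\[
G(\omega)=\frac{|\omega|^2}2+w\sum_lX_l,\qquad\nabla^2G\succeq I .
\]
Let $f=nw\sum_{l\in\mathcal B}r_l$ be the average of $r$ over a block $\mathcal B$, and let $e$ be a direction in $\omega$-space. We have $\partial_er_l=2\bm_l\cdot\partial_e\nabla_xX_l/N$. The Hessian of $X_l$ in $(\omega,x)$ is positive semidefinite, so
\[
(\partial_er_l)^2\le\frac4{N^2}(\partial_e^2X_l)(\bm_l\cdot A_l\bm_l)\le\frac4N(\partial_e^2X_l)\|A_l\| .
\]
By the Cauchy-Schwarz inequality,
\[
(\partial_ef)^2\le(\partial_e^2G)\cdot\frac{4n^2w}N\sum_{l\in\mathcal B}\|A_l\| .
\]
Since $e$ is arbitrary, the second factor bounds $\nabla f\cdot(\nabla^2G)^{-1}\nabla f$. Apply the Brascamp-Lieb inequality, sum over the blocks with weights $1/n$, and use \eqref{AC}. This gives
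\begin{equation}\label{st3}
Q|\Pi r-Q(\Pi r\mid\sigma)|_w^2\le K/n .
\end{equation}

\emph{Step 4: dependence on $\sigma$.} Put $\hat r_l=\sigma\cdot\bm_l/N$. Then $Q(\hat r_l-r_l)^2\le Q\|C_l\|/N$, and so
\begin{equation}\label{st4}
Q|Q(\Pi r\mid\sigma)-Q(\Pi\hat r\mid\sigma)|_w^2\le K/n .
\end{equation}
Let $d(\sigma,\sigma')$ be the fraction of coordinates in which $\sigma$ and $\sigma'$ differ. We have $Q(\omega\mid\sigma)=\nabla\Lambda(\bar u(\sigma))$, where $\Lambda(y)=\ln\int e^{y\cdot\omega-G(\omega)}d\omega$. The Brascamp-Lieb inequality gives $0\preceq\nabla^2\Lambda\preceq I$. Therefore
\[
|Q(\omega\mid\sigma)-Q(\omega\mid\sigma')|\le|\bar u(\sigma)-\bar u(\sigma')|\le K\sqrt{Nd(\sigma,\sigma')} .
\]
By \eqref{ibp}, $|Q(z_l\mid\sigma)|\le2a_l\sqrt N$, and
\[
T_l(\sigma):=w\sum_{j=l}^{k-1}Q(\hat r_j\mid\sigma)=1-\frac{\sigma\cdot Q(z_l\mid\sigma)}{a_lN} .
\]
If $N$ divides $l$, then $a_l\ge1/n$, so $|T_l(\sigma)-T_l(\sigma')|\le Kn\sqrt{d(\sigma,\sigma')}$. On the block starting at $l$, the value of $Q(\Pi\hat r\mid\sigma)$ is $f(\sigma)=n(T_l-T_{l+N})(\sigma)$. Thus
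\[
|f(\sigma)-f(\sigma')|^2\le Kn^4d(\sigma,\sigma').
\]

Let $E\subset\Sigma_N$ satisfy $\rho(E)\ge1/2$. By \eqref{newman}, the variance of $d(\cdot,E)$ under $\rho$ is at most $\Var_\rho(m)/4$. This function vanishes on $E$, so its mean is at most $\Var_\rho(m)^{1/2}\le n^{-5}$. Let $f_0$ be a median of $f$, and put $E_\pm=\{\pm(f-f_0)\ge0\}$. Then
\[
\rho\big((f-f_0)^2\big)\le Kn^4\rho\big(d(\cdot,E_+)+d(\cdot,E_-)\big)\le K/n .
\]
Combining this with \eqref{st2}, \eqref{st3} and \eqref{st4}, we find a deterministic sequence $p$ with $Q|r-p|_w^2\le K/n$. The choice $p=Qr$ minimizes the left side, and \eqref{conc2} follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{bounds}]
For \eqref{upper} take $n=\lfloor N^{1/5}\rfloor$. For \eqref{lower} take $n=\lfloor(\Var_\rho(m)+1/N)^{-1/10}\rfloor$. By Jensen's inequality, $F_N(U)$ and $\PP(\nu,U)$ are both within $K$ of $N^{-1}\ln\sum_\sigma e^{U(\sigma)}$. So both bounds are trivial if $n<2$, and we assume $n\ge2$.

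Call $p$ a \emph{profile} if $0\le p_0\le\dots\le p_k=1$. Put
\[
\nu_p=\frac1n\delta_0+w\sum_l\delta_{p_l},\qquad
\mathbf d(p)=\big(\xi'(p_0),\ \xi'(p_1)-\xi'(p_0),\ \dots,\ \xi'(p_k)-\xi'(p_{k-1})\big).
\]
Uniformly in $U$ and $p$, we have
\begin{equation}\label{ends}
|\Psi(1,\eta,U)-F_N(U)|\le\frac Kn,\qquad
|\Psi(0,\eta+\mathbf d(p),U)-c(\nu_p)-\PP(\nu_p,U)|\le\frac Kn .
\end{equation}
Indeed, by \eqref{dpsi}, removing $\eta$ changes $\Psi$ by at most $1/n$. Next, $N\Psi(1,0,U)=n\ln\E Z^{1/n}$, where $Z$ is the partition function in $F_N(U)$. By Gaussian concentration, this lies between $\E\ln Z$ and $\E\ln Z+N\xi(1)/(2n)$. Finally, $N\Psi(0,\mathbf d(p),U)=X(\zeta,U)$, where $\zeta=\zeta_{\nu_p}$ on $[v,T)$ and $\zeta=1/n$ on $[0,v)$. Lemma \ref{conv} then gives the second bound.

Consider a path with $s=1-t$, $\tau(0)=\eta$ and $\dot\tau(t)=\mathbf d(p(t))$, for $0\le t\le1$. It satisfies the hypotheses on $\tau$ in Lemma \ref{conc}. By \eqref{dpsi}, the derivative of $\Psi$ along the path, at fixed $U$, is
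\begin{equation}\label{path}
c(\nu_{p(t)})+\frac w2\sum_lQ\,\mathcal D(R_l,p_l(t)),\qquad
\mathcal D(R,q)=\xi(R)-\xi(q)-\xi'(q)(R-q).
\end{equation}

\emph{Upper bound.} Keep $p$ and $U$ fixed. Since $\xi$ is convex on $[0,1]$, we have $\mathcal D(r_l,p_l)\ge0$. Since $Q_lR_l=r_l$, Taylor's formula gives $Q\mathcal D(R_l,p_l)\ge-KQ(R_l-r_l)^2$. Integrating \eqref{path} and using \eqref{conc1} and \eqref{ends}, we get $F_N(U)\le\PP(\nu_p,U)+K/n$. Given $\nu\in\MM_0$, let $p_l$ be its $\zeta_l$-quantile for $l<k$. The distribution functions of $\nu$ and $\nu_p$ then differ by at most $1/n$. Lemma \ref{conv} gives \eqref{upper}.

\emph{Lower bound.} Define
\[
W(s,\tau)=\min_{U'}\Big\{\Psi(s,\tau,U')-\frac{\rho(U')}N\Big\}.
\]
The expression in braces is unchanged when a constant is added to $U'$. It is coercive modulo constants, uniformly in $(s,\tau)$, because $N\Psi\ge\max U'$ and $\rho$ has full support. It is strictly convex modulo constants by \eqref{der}. So the minimizer is unique modulo constants and continuous in $(s,\tau)$. At the minimizer, the law of $\sigma$ under $Q$ is $\rho$. By the envelope theorem, $W$ is continuously differentiable for $s>0$, and its derivatives are those of $\Psi$ at the minimizer.

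At the minimizer, set $\bar p_l(s,\tau)=Qr_l$ for $l<k$, and $\bar p_k=1$. This is a profile, because $(\bm_l)$ is a martingale. The vector field $\mathbf d(\bar p(1-t,\tau))$ is continuous and bounded, and its coordinates are nonnegative. By Peano's theorem, the equation
\[
\dot\tau=\mathbf d(\bar p(1-t,\tau)),\qquad\tau(0)=\eta,
\]
has a solution on $[0,1]$. Put $p(t)=\bar p(1-t,\tau(t))$. Both parts of Lemma \ref{conc} apply at every $t$, and $\mathcal D(R,q)\le K(R-q)^2$. Hence \eqref{path} gives
\[
W(0,\tau(1))\le W(1,\eta)+\int_0^1c(\nu_{p(t)})\,dt+\frac Kn .
\]

Define a profile $p^*$ by $\xi'(p_l^*)=\int_0^1\xi'(p_l(t))\,dt$. Then $\tau(1)=\eta+\mathbf d(p^*)$. Convexity of $\xi$ gives $\theta(p_l(t))\ge p_l^*\xi'(p_l(t))-\xi(p_l^*)$. Integrating in $t$ gives $\int_0^1\theta(p_l(t))\,dt\ge\theta(p_l^*)$, and so $\int_0^1c(\nu_{p(t)})\,dt\le c(\nu_{p^*})$. By \eqref{ends},
\[
F_N(U)-\frac{\rho(U)}N\ge W(1,\eta)-\frac Kn\ge W(0,\eta+\mathbf d(p^*))-c(\nu_{p^*})-\frac Kn\ge\mathcal S(\rho)-\frac Kn .\qedhere
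\]
\end{proof}

\subsection{The free energy and its limit}\label{s:main}

\begin{proof}[Proof of Theorem \ref{thm1}]
First let $\beta=0$, and take $V$ from \eqref{V}. Let $\nu^*$ minimize $\PP(\cdot,V)$ on $\MM^{(j)}$, and let $\rho=\rho_{\nu^*,V}$. By Proposition \ref{corr}, $\rho$ is associated and
\[
\Var_\rho(m)\le\frac1{N^2}\sum_{i,i'}\big((I-\Gamma)^{-1}\big)_{ii'}\le\frac1{(1-\kappa)N} .
\]
Combine \eqref{lower} with Lemma \ref{saddle}, and let $j\to\infty$. This gives
\[
F_N(V)\ge\inf_\nu\PP(\nu,V)-K((1-\kappa)N)^{-1/10}.
\]
With \eqref{upper}, this proves \eqref{main} for $\beta=0$, uniformly in $(b_i)$.

For $\beta>0$ we linearize the CW term as in \cite{Chen}. We have $m^2\ge2\mu m-\mu^2$, with equality at $\mu=m$, and $m$ takes $N+1$ values. Each logarithm of a partition function is sub-Gaussian with variance parameter $N\xi(1)$. Hence
\[
0\le F_N(\beta,J,h)-\max_{|\mu|\le1}\Big\{F_N(0,J,\beta\mu+h)-\frac{\beta\mu^2}2\Big\}\le\frac{\ln(N+1)}N+\sqrt{\frac{2\xi(1)\ln(N+1)}N},
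\]
and \eqref{main} follows.

Finally let $\|J\|\le1$, and replace $J$ by $(1-\varepsilon)J$. This changes $F_N$ and $\PP_N$ by at most $\varepsilon/2$. The norm of a nonnegative matrix is monotone in its entries, so \eqref{main} applies with $\kappa=1-\varepsilon$. Take $\varepsilon=N^{-1/11}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
Put $\kappa=D\tanh\gamma$. Consider any finite graph with degrees at most $D$ and couplings in $[0,\gamma]$. The row sums of $\Gamma$ are at most $\kappa$, so $\|\Gamma\|\le\kappa$. Write $X=\E\Phi_\nu^J(x+h,0)$. By \eqref{der}, \eqref{newman} and Proposition \ref{corr}, for any two edges $e$ and $f$,
\[
\Big|\frac{\partial X}{\partial J_e}\Big|\le1,\qquad
\Big|\frac{\partial^2X}{\partial J_e\,\partial J_f}\Big|\le\sum_{i\in e}\sum_{j\in f}\sum_{n\ge0}(\Gamma^n)_{ij}.
\]
Here $(\Gamma^n)_{ij}=0$ if $n$ is smaller than the graph distance from $i$ to $j$.

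Let $e$ contain a vertex $o$. If $f$ is not contained in the ball of radius $r$ about $o$, its endpoints are at distance at least $r-1$ from those of $e$. Decreasing the couplings of all such edges $f$ to zero therefore changes $\partial X/\partial J_e$ by at most
\[
\epsilon_r=\frac{2D\gamma\kappa^{r-1}}{1-\kappa}.
\]
After this change $X$ is a sum over connected components, so $\partial X/\partial J_e$ takes the value computed on the ball. Applying this inside $B_{r'}$ for $r'>r$ gives $|\mathcal E_{r'}-\mathcal E_r|\le D\epsilon_r$. Thus $\mathcal E_r$ converges uniformly.

Now give every edge of $G_N$ the coupling $s\in[0,\gamma]$. Then
\[
\frac{d\PP_N}{ds}=\frac1{2N}\sum_o\sum_{e\ni o}\frac{\partial X}{\partial J_e}.
\]
Up to an error $D\epsilon_r$, the inner sum is a function of the ball of radius $r$ about $o$, bounded by $D$. There are finitely many such balls. So local convergence gives $d\PP_N/ds\to\mathcal E/2$, uniformly in $(\nu,x,s)$. At $s=0$ we have $\PP_N=\varphi_\nu(x+b)$. Integrate over $s$ and apply Theorem \ref{thm1}.
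\end{proof}

\subsection{Concavity in the square of the magnetization}\label{s:ghs}

The next lemma is an inequality of Griffiths-Hurst-Sherman type, proved by a parabolic argument in the spirit of \cite{EMN}. The concavity of $\partial_x\Phi$ on the half line is known and is used in \cite{Pei}. We need a strict form that is uniform in $\nu$.

\begin{lemma}\label{ghs}
There is a continuous function $c_0>0$ on $(0,\infty)$ such that $\varphi_\nu'''(x)\le-c_0(x)$ for all $x>0$ and all $\nu\in\MM_0$.
\end{lemma}

\begin{proof}
Let $\Phi$ solve \eqref{pde2} with $N=1$, $U=0$ and $\zeta=\zeta_\nu$, so that $\varphi_\nu=\Phi(\cdot,0)-c(\nu)$. It is even and convex in $x$. Its $x$-derivatives are bounded, and $|\Phi_x|\le1$. The function $f=-\Phi_{xxx}$ satisfies
\[
f_t+\tfrac12f_{xx}+\zeta\Phi_xf_x+3\zeta\Phi_{xx}f=0,\qquad f(0,t)=0,\qquad f(x,T)=\frac{2\tanh x}{\cosh^2x}.
\]
Let $dY_t=\zeta\Phi_x(Y_t,t)\,dt+dB_t$ with $Y_0=x>0$. By the Feynman-Kac formula,
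\[
f(x,0)=\E\Big[f(Y_T,T)\exp\Big(3\int_0^T\zeta\Phi_{xx}(Y_t,t)\,dt\Big);\ \min_{[0,T]}Y>0\Big].
\]
The exponential is at least one. While $Y>0$, its drift lies in $[0,1]$. So, on the event $\max_{[0,T]}|B|\le x/2$, the path stays in $[x/2,3x/2+T]$. Let $c_0(x)$ be the probability of this event times the minimum of $f(\cdot,T)$ on this interval.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm4}]
For $x=\sqrt t>0$,
\[
\frac{d^2}{dt^2}\varphi_\nu(\sqrt t)=\frac{x\varphi_\nu''(x)-\varphi_\nu'(x)}{4x^3}=\frac1{4x^3}\int_0^xy\,\varphi_\nu'''(y)\,dy .
\]
By Lemma \ref{ghs}, on each compact subinterval of $(0,\infty)$ this is bounded above by a negative constant independent of $\nu$. Hence the infimum $g(\sqrt t)$ is strictly concave.

The function $g$ is even, and it is convex by Lemma \ref{conv}. Since $\varphi_\nu''\le1$ by \eqref{der}, $g(x)-x^2/2$ is concave. So $g$ is continuously differentiable and $g'$ is $1$-Lipschitz. With $Y$ as above,
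\[
\varphi_\nu'(x)=\E\tanh Y_T\le\E\tanh(x+B_T+T)<1
\]
uniformly in $\nu$, and so $|g'|<1$. It follows that $g'(x)/x$ is continuous and strictly decreasing on $(0,\infty)$. It tends to $0$ at infinity and to some $\chi\in(0,1]$ at the origin.

We identify $\chi$ as in \cite{Pei}. We have
\[
\varphi_{\nu_x}(x)-\varphi_{\nu_x}(0)\le g(x)-g(0)\le\varphi_{\nu_0}(x)-\varphi_{\nu_0}(0).
\]
By compactness and uniqueness, $\nu_x\to\nu_0$ as $x\to0$. Dividing by $x^2/2$ gives $\chi=\varphi_{\nu_0}''(0)$.

Since $|g'|<1$, the maximum defining $F(\beta)$ can be taken over all real $\mu$, and every maximizer satisfies $\mu=g'(\beta\mu+b)$. In terms of $x=\beta\mu+b$,
\begin{equation}\label{Fx}
F(\beta)=\max_{x\in\R}\Big\{g(x)-\frac{(x-b)^2}{2\beta}\Big\}.
\end{equation}
Let $b>0$. A maximizer is nonnegative because $g$ is even, and $x=0$ is not a critical point. So it solves $b/x+\beta g'(x)/x=1$ with $x>0$. The left side is strictly decreasing, so the solution is unique. The case $b<0$ is symmetric. This proves the first assertion.

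If $b=0$, we maximize $g(\sqrt t)-t/(2\beta)$ over $t=x^2\ge0$. This function is strictly concave, and its right derivative at zero is $(\chi-1/\beta)/2$. So the maximizer is $t=0$ if and only if $\beta\chi\le1$. Otherwise $|x|$ is the unique positive solution $x(\beta)$ of $g'(x)/x=1/\beta$. It is continuous and increasing in $\beta$, and it tends to $0$ as $\beta\downarrow1/\chi$. The second assertion follows with $\mu(\beta)=g'(x(\beta))$.

In all cases $(x-b)^2$ takes one value on the set of maximizers of \eqref{Fx}. The envelope theorem then gives $F'(\beta)=\mu^2/2$. For $|s|<\beta$, Gaussian concentration gives, in probability,
\[
\frac1N\ln\big\langle e^{sNm^2/2}\big\rangle\longrightarrow F(\beta+s)-F(\beta)=\frac{s\mu^2}2+o(s).
\]
The exponential Chebyshev inequality, with small $s$ of either sign, completes the proof.
\end{proof}

We shall use Fan's minimax theorem \cite{Fan}. It allows a maximum over a compact convex set to be exchanged with an infimum over a convex set, provided that the function is concave and continuous in the first variable and convex in the second.

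\begin{proof}[Proof of Theorem \ref{thm3}]
Take $V$ from \eqref{V}, put $V_x(\sigma)=V(\sigma)+x\cdot\sigma$, and let $\kappa=\sup_N\|\Gamma\|$. By Jensen's inequality, $N\PP(\nu,V_x)\ge\sum_i|x_i|+\min V-KN$. Hence $\inf_\nu S_N(\nu,\cdot)$ is finite, concave and upper semicontinuous on $[-1,1]^N$. So the maximum in \eqref{mf} is attained, and it equals the supremum over the open cube.

\emph{Lower bound.} Fix $\mu\in(-1,1)^N$. The function $\PP(\nu,V_x)-x\cdot\mu/N$ attains its minimum on $\MM^{(j)}\times\R^N$ at some $(\nu^*,x)$. The measure $\rho=\rho_{\nu^*,V_x}$ then has mean $\mu$. By Proposition \ref{corr}, it is associated and its covariance matrix satisfies $\|C\|\le1/(1-\kappa)$. Therefore
\[
|\rho(\sigma\cdot M\sigma)-\mu\cdot M\mu|=|\tr MC|\le\frac{\sqrt{N\tr M^2}}{1-\kappa}=o(N).
\]
Apply \eqref{lower} with $U=V+\sigma\cdot M\sigma/2$, apply Lemma \ref{saddle} with $U^*=V_x$, and let $j\to\infty$. We obtain, uniformly in $\mu$,
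\[
F_N(0,J+M,h)\ge\inf_\nu S_N(\nu,\mu)+\frac{\mu\cdot M\mu}{2N}-o(1).
\]

\emph{Upper bound.} We use the covering argument of Basak and Mukherjee \cite{BaMu}. Fix $\varepsilon>0$. Only $o(N)$ eigenvalues of $M$ exceed $\varepsilon/4$ in absolute value. Cover the ball of radius $\sqrt N$ in their eigenspace by sets of diameter $\varepsilon\sqrt N/(2+2\|M\|)$. This divides $\Sigma_N$ into $e^{o(N)}$ cells, on each of which $|M(\sigma-\sigma')|\le\varepsilon\sqrt N$. By Gaussian concentration, $F_N$ exceeds the largest free energy of a cell by $o(1)$.

Let $\mathcal K$ be the convex hull of a cell. On $\mathcal K$, the function $\mu\cdot M\mu/2$ is within $\varepsilon N$ of its affine tangent $\ell(\mu)$ at any fixed point of the cell. By \eqref{upper}, the free energy of the cell is at most
\[
\inf_{\nu,x}\max_{\mu\in\mathcal K}\Big\{\PP(\nu,V_x)+\frac{\ell(\mu)-x\cdot\mu}N\Big\}+\varepsilon+KN^{-1/5}.
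\]
The expression in braces is convex in $(\nu,x)$ and affine in $\mu$. After exchanging the infimum and the maximum, the bound is at most the maximum in \eqref{mf} plus $2\varepsilon+KN^{-1/5}$. This proves \eqref{mf}.

\emph{The ferromagnetic case.} Let $J=0$, $M_{ij}\ge0$ and $b_i\ge0$. Then $N$ times the objective in \eqref{mf} is
\begin{equation}\label{obj}
\frac12\sum_{i,j}M_{ij}\mu_i\mu_j+\sum_i\big(b_i\mu_i+s_\nu(\mu_i)\big),\qquad s_\nu(u)=\inf_{x\in\R}\{\varphi_\nu(x)-xu\}.
\end{equation}
The function $s_\nu$ is even and continuous on $[-1,1]$, and it is convex in $\nu$ by Lemma \ref{conv}. Replacing each $\mu_i$ by $|\mu_i|$ does not decrease \eqref{obj}. So we may put $\mu_i=\sqrt{t_i}$ with $t\in[0,1]^N$.

By Lemma \ref{ghs}, $-s_\nu'=(\varphi_\nu')^{-1}$ is convex on $[0,1)$, and it vanishes at $0$. Hence $s_\nu'(u)/u$ is nonincreasing, and $s_\nu(\sqrt{t_i})$ is concave in $t_i$. The functions $\sqrt{t_it_j}$ and $\sqrt{t_i}$ are also concave. Thus \eqref{obj} is concave in $t$, and Fan's theorem gives the interchange.

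Finally, suppose that the rows of $M$ sum to $\beta$ and that $b_i=b$. Then $\mu\cdot M\mu\le\beta|\mu|^2$, with equality for constant vectors. So the value of the variational problem is
\[
\inf_\nu\max_{0\le u\le1}\Big\{\frac{\beta u^2}2+bu+s_\nu(u)\Big\}
\]
for every such $M$. The choice $M_{ij}=\beta/N$ and Theorem \ref{thm1} identify this number with \eqref{chen}.
\end{proof}

\subsection{Optimality of the spectral condition}\label{s:sharp}

\begin{proof}[Proof of Proposition \ref{sharp}]
We construct two coexisting phases with different Parisi measures. Here $v=0$. For a finitely supported law $\pi$, put $\ell=\ln\cosh$ and
\[
\psi(y)=\int\ell(y+a)\,\pi(da)-\frac{y^2}{2\lambda},\qquad
\bar q(y)=\int\tanh^2(y+a)\,\pi(da)=1-\frac1\lambda-\psi''(y).
\]

\emph{Step 1: choice of $\pi$.} For $\pi=\delta_0$, since $\lambda>1$, the function $\psi$ has exactly two maximizers $\pm y_1$, and they are nondegenerate. The seven functions $1$ and $\ell^{(j)}(\cdot\pm y_1)$, $j=0,1,2$, are linearly independent. To see this, differentiate a linear relation and compare the poles of orders $1$, $2$ and $3$ at $\mp y_1+\mathrm i\pi/2$. Choose a finite symmetric set $E\ni0$ on which these functions are independent.

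Take a symmetric law with support $E$ that is close to $\delta_0$. Its two maximizers $\pm y_0$ are nondegenerate and close to $\pm y_1$. So the independence persists with $y_0$ in place of $y_1$. Hence there is a signed measure on $E$ whose integral is one against $\ell''(\cdot+y_0)$ and zero against the other six functions. Adding a small multiple of it, we obtain a law $\pi$ for which $\pm y_0$ are still the only maximizers of $\psi$, and $\bar q(y_0)\ne\bar q(-y_0)$.

\emph{Step 2: adding SK couplings.} Let $\xi(x)=\varepsilon x^2$ and
\[
f_x(\nu,y)=\int\varphi_\nu(y+a)\,\pi(da)-\frac{(y-x)^2}{2\lambda}.
\]
The spatial derivatives of the solution of \eqref{pde} are bounded uniformly for $\varepsilon\le1$. Hence, uniformly in $y$ and $\nu$,
\[
\varphi_\nu(y)=\ln2+\ell(y)+\varepsilon\ell''(y)+\varepsilon\int_0^1\nu([0,q])\big(\tanh^2y-q\big)\,dq+O(\varepsilon^2).
\]
Thus, up to terms that do not depend on $\nu$,
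\[
f_x(\nu,y)=\frac\varepsilon2\int(q-\bar q(y))^2\,\nu(dq)+O(\varepsilon^2).
\]
We let $\nu$ range over all probability measures on $[0,1]$, by continuity. Every minimizer of $f_x(\cdot,y)$ then satisfies
\begin{equation}\label{near}
\int(q-\bar q(y))^2\,\nu(dq)=O(\varepsilon).
\end{equation}

Up to terms that do not depend on $y$, we have $\min_\nu f_x(\nu,y)=\psi(y)+xy/\lambda+O(\varepsilon)$. For small $\varepsilon$, the difference between its maxima over $y\ge0$ and over $y\le0$ changes sign as $x$ runs through $[-\sqrt\varepsilon,\sqrt\varepsilon]$. So for some $x$ in this interval there are two global maximizers $y_\pm$, and $y_\pm\to\pm y_0$ as $\varepsilon\to0$. By \eqref{near}, for small $\varepsilon$ no measure minimizes both $f_x(\cdot,y_+)$ and $f_x(\cdot,y_-)$. It follows that
\begin{equation}\label{gap}
\min_\nu\max_yf_x(\nu,y)>\max_y\min_\nu f_x(\nu,y).
\end{equation}
Indeed, in case of equality, a minimizer on the left would minimize both functions.

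\emph{Step 3: conclusion.} Choose $h_i\in x+E$ so that the empirical law of $h_i-x$ converges to $\pi$. We have $\sigma\cdot J\sigma/2=\lambda Nm^2/2-\lambda/2$. In \eqref{gap}, the maxima may be restricted to $y=x+\lambda\mu$ with $|\mu|\le1$, because $\varphi_\nu$ is $1$-Lipschitz. Apply Theorem \ref{thm1} with CW parameter $\lambda$ and zero coupling matrix. It shows that $F_N(0,J,h)$ converges to the right side of \eqref{gap}. On the other hand, $\PP(\nu,U)$ is nondecreasing in $U$, and $m^2\ge2\mu m-\mu^2$. So $\liminf_N\inf_\nu\PP_N(\nu,J,h)$ is at least the left side of \eqref{gap}.
\end{proof}

\end{document}
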